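# Signed and Lifted Convex Polygon Cuts for Minimum Weight Triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the convex polygon cut, introduced by Kyoda, Imai, Takeuchi and Tajima for minimum weight triangulation of $n$ planar points with no three collinear. We prove that a linear combination of such cuts stays valid even with negative multipliers, provided that $O(n^7)$ local sums of the multipliers are nonnegative. The resulting family contains the cut of every convex polygon with every subset of its inner points. It can be separated in polynomial time, and it is described by a linear program with $O(n^7)$ variables and constraints. In contrast, separating the original cuts alone is NP-complete. For an empty convex polygon, we also determine all nontrivial facets of the independent set polytope that contain the face of its cut, in terms of facets for the edges passing through the polygon. For points in convex position this list is explicit, and the polytope has $2^{\Theta(n^2)}$ facets.

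## 1 Introduction

To triangulate a planar point set $S$ is to join its points by as many non-crossing segments as possible. A minimum weight triangulation (MWT) does so with the least total length. Dynamic programming finds it for a polygon [8], while the general problem is NP-hard [10]. A recent polynomial-time algorithm approximates it within a factor of 4.575 [1].

Two kinds of linear program (LP) have been used for exact computation. The triangle LP has a variable for each empty triangle. It is integral for polygons [3, 4], and Yousefi and Young [15] proved that its integrality gap is bounded by a constant. See [12] for related relaxations.

The other kind has a variable for each edge. Kyoda, Imai, Takeuchi and Tajima [9] solved this formulation by branch-and-cut. Their Theorem 1 is the convex polygon cut, which bounds the number of edges spanned by a convex polygon and the points inside it. There can be exponentially many such cuts. We know of no earlier polynomial-time relaxation that implies them for all subsets of $S$. The same paper characterizes when the cut on the diagonals of a polygon is a facet. It notes that the other cases can be lifted to facets, but does not determine those facets.

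In this paper we enlarge the family of convex polygon cuts by allowing negative multipliers, and we separate the enlarged family in polynomial time (Theorem 1). Separating the original family is NP-complete (Proposition 5). The situation is thus like that of clique cuts, which are hard to separate but lie in a tractable larger family [6]. Our LP can cut off a point that satisfies both the triangle LP and all the cuts in Section 3 of [9] (Proposition 6). Finally, we solve the lifting problem for empty convex polygons (Theorem 7), and count facets for points in convex position (Corollary 8). These results concern the strength of relaxations; we do not claim a new approximation ratio.

## 2 Problem formulation

Let $S$ be a set of $n$ points, no three collinear. In algorithmic statements the coordinates are rational. Since a shear preserves crossings and convexity, we may assume in the proofs that no two points lie on a vertical line.

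Let $E$ be the set of all segments, called edges, between points of $S$. A set $T\subseteq E$ is *independent* if no two of its edges cross. Let $P_{\rm ind}\subset\mathbb R^E$ be the convex hull of the incidence vectors of independent sets, and write $x(F)=\sum_{e\in F}x_e$. All triangulations of $S$ have the same number $M$ of edges. With $c_e$ the length of $e$, the MWT problem is

$$\min\Big\{\sum_e c_ex_e \;\Big|\; x\in P_{\rm ind},\ x(E)=M\Big\}.$$

An inequality is *valid* if it holds on $P_{\rm ind}$.

Throughout, $V$ is a subset of $S$ with at least three points. We write $Q$ for its convex hull, $P$ for the vertex set of $Q$, $h=|P|$ and $I=V\setminus P$. Let $D(V)$ be the set of edges with both ends in $V$ that are not sides of $Q$, and put

$$m(V)=3|I|+h-3.$$

A bracket $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise.

## 3 Signed cuts for MWT

### 3.1 Cutting planes

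**Convex polygon condition.** Euler's formula gives the valid inequality

$$\text{Convex polygon cut}:\quad x(D(V))\le m(V).$$

We call the cut *full* if $V=S\cap Q$. Theorem 1 of [9] states the full cuts, and Proposition 2 of [9] treats those with $I=\emptyset$. We allow every $V$.

**Signed condition.** The *root* $r$ of $V$ is its leftmost point. Let $r,p_1,\dots,p_{h-1}$ be the vertices of $Q$ in counterclockwise order. The *sectors* of $V$ are the triples $(r,p_i,p_{i+1})$ for $1\le i\le h-2$. Each sector also carries two bits, telling whether it is the first and whether it is the last one.

The *status* of a point of $S$ is *chosen* if it is in $V$, *skipped* if it is in $Q\setminus V$, and *outside* otherwise. A *pattern* $\tau$ specifies one sector, with its bits, and the statuses of at most four points. There are $O(n^7)$ patterns. Put $\varphi_\tau(V)=1$ if $V$ has this sector and gives these statuses, and $\varphi_\tau(V)=0$ otherwise.

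**Theorem 1.** *(a) Let real numbers $\lambda_V$, of any signs, satisfy $\sum_V\lambda_V\varphi_\tau(V)\ge0$ for every pattern $\tau$. Then the following inequality is valid.*

$$\text{Signed cut}:\quad \sum_V\lambda_V\,x(D(V))\le\sum_V\lambda_V\,m(V).$$

*(b) In polynomial time one can construct a linear system with $O(n^7)$ variables and constraints whose projection to $\mathbb R^E$ is exactly the set of vectors satisfying all signed cuts. Given a rational $x$, one can find a violated signed cut in polynomial time, or decide that there is none.*

Taking one multiplier equal to 1 and the others 0 gives any convex polygon cut.

### 3.2 Validity of the signed cuts

We factor the slacks of the convex polygon cuts into nonnegative terms. The link between such factorizations and small LPs is due to Yannakakis [14], and our condition on $\lambda$ is in the spirit of Sherali and Adams [11].

**Lemma 2.** *For every independent set $T$ there are numbers $y_\tau\ge0$ such that*

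$$m(V)-|T\cap D(V)|=\sum_\tau y_\tau\,\varphi_\tau(V)\qquad\text{for all }V.$$

Multiplying by $\lambda_V$ and summing proves Theorem 1(a).

To prove the lemma, we sweep $Q$ by a ray from the root. Points receive tokens, and edges are charged to tokens. The left-hand side will count spare tokens, and each spare token will be recognizable from one sector and at most four statuses.

**The sweep.** Fix $T$ and $V$, and ignore the points to the left of $r$ and their edges. Let $T^+$ be the union of $T$ with the sides of $Q$. Edges of $T$ may cross these sides. For a point $q$ to the right of $r$, let $\theta(q)\in(-\pi/2,\pi/2)$ be the angle of $q-r$.

List the points of $(S\cap Q)\setminus\{r\}$ by increasing angle as $v_1=p_1,\dots,v_\ell=p_{h-1}$, and let $\rho_j$ be the ray from $r$ through $v_j$. The sweep has the stages

$$1^+,\ 2^-,\ 2^+,\ \dots,\ \ell^-,\ \ell^+.$$

The step from $(j-1)^+$ to $j^-$ is an *advance*, and the step from $j^-$ to $j^+$ is an *insertion*. At stages $j^\pm$, the points of $S$ with angle below $\theta(v_j)$ are *passed*. At $j^+$, so is $v_j$. We write $H$ for the closed half-plane on the clockwise side of the current ray.

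Suppose that $uw\in T^+$ satisfies $u,w\ne r$ and $\theta(u)<\theta(v_j)\le\theta(w)$, and meets $\rho_j$ at $z$. The segment $uz$ is a *strand* of $u$ at stage $j^-$ if $z=v_j$, or $z$ is interior to $Q$, or $uw$ is a side of $Q$. The strands at stage $j^+$ are those that do not end at $v_j$. Stages $1^+$ and $\ell^+$ have no strands.

If $u$ has two or more strands, their convex hull is a triangle with apex $u$ and base on the ray. The *shadow* of $u$ is this triangle minus its two extreme strands. Otherwise the shadow is empty. A shadow is relatively open in $H$ and does not contain $r$. If $u\in Q$, its strands and its shadow lie in $Q$.

A point of $H$ is *covered* if it lies in the shadow of a point of $Q$. The *settled* points are $r$ and the passed points of $Q$ that are not covered. A passed point is *active* if it has a strand, or if it is $v_j$ and the stage is $j^+$.

The steps leading to $j^-$ and $j^+$ *belong to* the sector $(r,a,b)$ with $\theta(a)<\theta(v_j)\le\theta(b)$. Before and after these steps, $ab$ is the only side that can carry a strand. Consequently $T$ and the sector determine its steps, and all strands and shadows before and after each step. They also determine whether $rv_j\in T^+$. They need not determine which points are covered, but the next lemma shows that one more status decides this for each point.

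**Lemma 3.** *Consider the stage before or after a step belonging to the sector $(r,a,b)$.*

*(i) Let $u\ne u'$ be both in $Q$, or both different from $a$. If their shadows meet, one shadow contains the other shadow and its apex.*

*(ii) A covered point lies in the shadow of exactly one settled point. The shadow of a settled point contains every shadow of a point of $Q$ that meets it.*

*(iii) If $z$ lies in some shadow, there is a point $g(z)\in S$ such that $z$ is covered if and only if $g(z)\in Q$. It depends only on $T$, the sector, the stage and $z$.*

*Proof.* (i) Edges of $T$ do not cross, and a strand starting in $Q$ does not cross a side. So, in the interior of $H$, the extreme strands of $u$ and those of $u'$ form two disjoint arcs. Each arc is wholly inside or wholly outside the other triangle. If both are outside, the shadows are disjoint. Otherwise we have the stated containment.

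(ii) Suppose that $u\in Q$ has a nonempty shadow and lies in the shadow of $u'\in Q$. The two shadows meet near $u$. Since $\theta(u')<\theta(u)$, part (i) shows that the shadow of $u'$ is the larger one. Thus, among the nonempty shadows of points of $Q$, the maximal ones are exactly those of settled points. Both claims now follow from (i).

(iii) If $z$ is in the shadow of $a$, take $g(z)=a$. Otherwise the shadows containing $z$ form a chain by (i), and we take the apex of the smallest. If any apex of the chain lies in $Q$, so does its shadow, and hence so does $g(z)$. ∎

When $z$ lies in no shadow, we read the condition "$g(z)\notin Q$" as true.

**Monotonicity.** An insertion only deletes strands, so shadows can only shrink. The point $v_j$ is covered after the insertion if and only if it was covered before, because a shadow containing $v_j$ keeps both extreme strands.

In an advance, every new strand of a point $u\in Q\setminus\{v_{j-1}\}$ extends an old strand, by convexity of $Q$. The new shadow of $v_{j-1}$ contains no passed point of $Q$.

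Hence, in either kind of step, a passed point of $Q$ in the new shadow of $u\in Q$ was also in its old shadow. In particular, settled points stay settled. Likewise, an inactive passed point of $Q$ stays inactive.

We shall also use the following observation.

> (∗) Suppose that, at stage $j^-$, the point $u$ is settled, $uv_j$ is a strand, and $v_j$ is not in the shadow of $u$. Then $v_j$ is settled at stage $j^+$.

Otherwise $v_j$ lies in the shadow of some $u'\in Q\setminus\{u\}$ at stage $j^-$. The strand $uv_j$ cannot meet the extreme strands of $u'$. So $u$ lies in that shadow too, a contradiction.

**Tokens.** Give each settled point $w\neq r$ exactly

$$3-[w\in P]-[w\text{ is active}]$$

tokens, and give none to other points. By monotonicity, tokens are never lost. Let $\Psi$ be the number of tokens on points of $V$, minus the number of edges of $T^+$ joining two settled points of $V$.

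At stage $1^+$ there is one token and one edge, so $\Psi=0$. At stage $\ell^+$ all of $V$ is settled and only $v_\ell$ is active. Therefore the final value is

$$\Psi=3|I|+2(h-1)-1-\big(|T\cap D(V)|+h\big)=m(V)-|T\cap D(V)|. \tag{1}$$

An edge of $T^+$ is *new* in a step if both its ends are settled after the step, but not both before it. Its ends need not belong to $V$. We shall charge each new edge to a new token on one of its ends, using no token twice.

Call a token *spare* if it lies on a point of $V$ and is either uncharged or charged with an edge whose other end is not in $V$. Then each step increases $\Psi$ by the number of new spare tokens.

**Charging the edges.** Fix a step leading to $j^-$ or $j^+$ and belonging to $(r,a,b)$. From now on, shadows, extreme strands and $g$ refer to the stage before this step, unless we say otherwise. New tokens arise in three ways.

*Case 1: points released from a shadow.* For $u\ne r$ settled before the step, let $R_u$ be the set of points in its shadow that become settled. These points are interior to $Q$. By Lemma 3(ii), the sets $R_u$ partition the newly settled points other than an inserted $v_j$.

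Suppose that a point in the shadow of $u$ is still covered after the step, by $u'\in Q$. By monotonicity and Lemma 3(ii), $u'$ equals $u$ or lies in the shadow of $u$. Conversely, all such points $u'$ lie in $Q$. Hence $R_u$ is the same for all $V$ that have this sector and make $u$ settled before the step.

Put $B_u=\{u,v_j\}$ if the step is an insertion and $uv_j$ is an extreme strand of the shadow of $u$. Otherwise put $B_u=\{u\}$. By (∗), the points of $B_u$ are settled after the step.

A new edge at a point of $R_u$ lies in $Q$ and in the old half-plane $H$, and it cannot cross the extreme strands of $u$. Its other end is therefore in $R_u\cup B_u$. Thus the set $F_u$ of new edges at $R_u$ consists of all edges of $T$ with one end in $R_u$ and the other in $R_u\cup B_u$. This set, too, is the same for all the $V$ just described.

We charge $F_u$ to the tokens on $R_u$ by the classical orientation argument for sparse graphs (cf. [7]). For nonempty $Y\subseteq R_u$, draw the edges of $F_u$ that lie within $Y\cup B_u$. Add a vertex $\omega$ beyond the line of $\rho_j$. Join $\omega$ to each point of $Y$ that is active after the step, along one of its strands at that stage. Formally, we join $\omega$ to the ends of these strands and contract the joining segments. If $|B_u|=2$, also draw $uv_j$, $v_j\omega$ and $u\omega$, the last along the other extreme strand of $u$.

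This graph is simple and planar, so it has at most

$$3(|Y|+|B_u|+1)-6=3|Y|+3(|B_u|-1)$$

edges. Exactly $3(|B_u|-1)$ of its edges have no end in $Y$. So the number of edges of $F_u$ within $Y\cup B_u$ is at most $3|Y|$ minus the number of active points of $Y$. This is the number of tokens on $Y$, and Hall's theorem gives the required charging. We fix one such charging, depending only on $T$, the sector, the step and $u$.

For $V$ having this sector, a token on $w\in R_u$ charged with $ww'$ arises and is spare exactly when

$$u\in Q,\quad g(u)\notin Q,\quad w\in V,\quad w'\notin V. \tag{2}$$

For an uncharged token, omit the last condition.

*Case 2: a settled point $u$ ceases to be active.* It gains one token. In an advance we leave this token uncharged. In an insertion, the only strand of $u$ was $uv_j$. This edge is new by (∗), and we charge it to the token. The token arises and is spare exactly when

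$$u\in V,\quad g(u)\notin Q,\quad\text{and, in an insertion, } v_j\notin V. \tag{3}$$

*Case 3: the inserted point $v_j$ becomes settled.* It receives token 1, and also token 2 if $v_j\ne b$. Choose $z_1\in\rho_j$ slightly nearer to $r$ than $v_j$. If $v_j\neq b$, also choose $z_2\in\rho_j$ slightly farther. Take them so close that no strand ends on the segment $z_iv_j$ except at $v_j$.

If $z_i$ is covered, let $u$ be the settled point whose shadow contains it. As $v_j$ is not covered, $uv_j$ is an extreme strand, and we charge it to token $i$. If $z_1$ is not covered and $rv_j\in T^+$, we charge $rv_j$ to token 1.

This charges exactly the new edges left over from Cases 1 and 2. Indeed, such an edge joins $v_j$ to a previously settled point $u$.

- If $u=r$, then $rv_j$ is in $T$ or is a side of $Q$. No strand ends between $r$ and $v_j$, so $z_1$ is not covered.
- If $u\ne r$, then $u$ has another strand besides $uv_j$. The base of its shadow has $v_j$ as an end, so it contains exactly one $z_i$. When $v_j=b$ this is $z_1$, since all strands end in $Q$.

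Note that $v_j$ is uncovered whenever $z_i$ is. Hence token $i$ arises and is spare exactly when one of the following mutually exclusive conditions holds. The first, omitted if $i=1$ and $rv_j\in T^+$, is

$$v_j\in V,\quad g(z_i)\notin Q. \tag{4}$$

The others, one for each $u$ whose shadow contains $z_i$ but not $v_j$, are

$$v_j\in V,\quad u\in Q\setminus V,\quad g(u)\notin Q. \tag{5}$$

Under (5), observation (∗) guarantees that $v_j$ becomes settled.

*Proof of Lemma 2.* For every sector that occurs for some $V$, and every step belonging to it, list the conditions (2)–(5). Add to each the requirement that $V$ has this sector. The list depends only on $T$. By (1), the number of listed conditions that $V$ satisfies is $m(V)-|T\cap D(V)|$. Each condition involves one sector and the statuses of at most four points, so its indicator is a sum of functions $\varphi_\tau$. ∎

### 3.3 How to find violated cuts

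Let $\varphi(V)$ be the vector of all $\varphi_\tau(V)$. We reduce the number of multipliers by the basis computation used to test equivalence of weighted automata [13].

**Lemma 4.** *In polynomial time one can find $V_1,\dots,V_k$ such that $\varphi(V_1),\dots,\varphi(V_k)$ form a basis of the span of all $\varphi(V)$.*

*Proof.* It suffices to treat each root $r$ separately. Let $q_1,\dots,q_t$ be the points to its right, by increasing angle. Build a directed graph with layers $0,\dots,t$. Each layer has nodes *start* and *stop*, and a node for each triple $(r,a,b)$ with $\theta(a)<\theta(b)$ and each value of the two bits. The arcs from layer $i-1$ to layer $i$ assign a status to $q=q_i$, as follows.

- The arcs from *start* to *start* and from *stop* to *stop* assign "outside".
- Arcs assigning "chosen" lead from *start* to each first sector $(r,q,b)$, and from each last sector $(r,a,q)$ to *stop*. They also lead from a non-last sector $(r,a,q)$ to a non-first sector $(r,q,b)$ whenever $a,q,b$ turn left.
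- A sector $(r,a,b)$ with $\theta(a)<\theta(q)<\theta(b)$ is joined to its copy in the next layer. If $q$ is in the triangle $rab$, two parallel arcs assign "chosen" and "skipped". Otherwise one arc assigns "outside".

The paths from *start* in layer 0 to *stop* in layer $t$ correspond bijectively to the sets $V$ with root $r$. Consider a pattern with root $r$ that agrees with the fixed statuses of $r$ and of the points to its left. A path matches it exactly when the arc reading $a$ enters the prescribed sector $(r,a,b)$ and no arc assigns a wrong status. This means that the path avoids a certain set of arcs. Hence $\varphi(V)$ is the coordinatewise product of a fixed 0-1 vector and one 0-1 vector for each arc of the path.

Proceed layer by layer. At each node, keep a set of partial paths whose products form a basis of the span of the products of all partial paths reaching it. Multiplication by the vector of an arc is linear, so extending the paths kept at the preceding nodes gives a spanning set. Gaussian elimination on a 0-1 matrix of polynomial size reduces it to a basis. ∎

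*Proof of Theorem 1(b).* We have $k=O(n^7)$. Consider the system

$$x(D(V_i))+\sum_\tau\varphi_\tau(V_i)\,y_\tau=m(V_i)\quad(1\le i\le k),\qquad y\ge0. \tag{6}$$

Lemma 2, applied to $T=\emptyset$ and $T=\{e\}$, shows that $m(V)$ and $[e\in D(V)]$ are linear functions of $\varphi(V)$. So a signed cut depends only on the vector $\sum_V\lambda_V\varphi(V)$, and it can be written with $V_1,\dots,V_k$ alone.

By Farkas' lemma, (6) has no solution $y$ for a given $x$ exactly when some $\lambda\in\mathbb R^k$ satisfies

$$\sum_i\lambda_i\varphi(V_i)\ge0,\qquad \sum_i\lambda_i\big(m(V_i)-x(D(V_i))\big)<0.$$

This says that $x$ violates a signed cut. Linear programming finds such a $\lambda$ in polynomial time if one exists. ∎

## 4 Comparison with earlier relaxations

### 4.1 Separating the original cuts

**Proposition 5.** *Deciding whether a rational $x$ violates a full convex polygon cut is NP-complete, even if $S$ is in convex position and $0\le x_e\le1/3$ for all $e$.*

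*Proof.* Membership in NP is clear. We reduce from the following standard form of the clique problem. The vertex set $U$ of a graph $G$ is partitioned into $k\ge2$ nonempty independent classes $U_1,\dots,U_k$, and we ask for a clique of size $k$.

Put $\nu=|U|$ and $L=k+9$. Place $B=\{b_1,\dots,b_L\}$ and $U$ in convex position, with $B$ in this cyclic order and $U_i$ between $b_i$ and $b_{i+1}$. Every cut of $S=B\cup U$ is full.

Let $x^0$ be the average, over $b\in B$, of the incidence vector of the set of all edges at $b$. Then

$$m(V)-x^0(D(V))=(|V|-3)\,|B\setminus V|/L.$$

Define $f\in\mathbb Z^E$ to be $1$ on the edges of $G$, $\nu$ on $b_ib_{i+1}$ for $i\le k$, $-\nu$ on $ub_L$ for $u\in U$, $1-\binom k2$ on $b_1b_3$, and 0 elsewhere. Let

$$x=x^0+\frac{f}{L\|f\|_1}.$$

Since $f$ is negative only where $x^0\ge1/L$, we have $0\le x_e\le3/L\le1/3$.

No cut with $|V|=3$ or $B\not\subseteq V$ is violated. Let $V=B\cup W$, where $W\subseteq U$ meets $\kappa$ classes and spans $\mu$ edges of $G$. Its cut is violated exactly when

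$$f(D(V))=\mu-\nu(|W|-\kappa)+1-\binom k2>0.$$

If $W$ has two points in one class, deleting one of them increases this expression. So it is positive for some $W$ if and only if $G$ has a clique of size $k$. ∎

### 4.2 A case missed by the triangle LP

Besides the full cuts, Section 3 of [9] uses three kinds of cut:

- clique cuts, $x(K)\le1$ for pairwise crossing edges $K$;
- odd-cycle cuts, $x(C)\le k$ for a cycle $C$ of length $2k+1$ in the crossing graph;
- dominance cuts, saying that an edge and the edges crossing it have total value at least 1.

The triangle LP puts nonnegative weights on empty triangles so that almost every point of the convex hull is covered with weight 1. The value of an inner edge is half the total weight of the triangles having it as a side. Hull sides have value 1.

**Proposition 6.** *Let $S$ consist of the vertices of a regular heptagon and its centre $o$. Let $x$ be 1 on the hull sides and $1/3$ on the 21 inner edges. Then $x$ comes from a solution of the triangle LP, and it satisfies $x(E)=M$ and all dominance, clique, odd-cycle and full convex polygon cuts. It is cut off by (6).*

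*Proof.* Number the vertices modulo 7. Each pentagon $o,i,i+1,i+2,i+3$ has two triangulations containing the edge from $i$ to $i+3$. Give each triangle weight $1/6$ for each of these 14 triangulations in which it occurs. Almost every point is covered six times, and every inner edge is a side four times. This solution yields $x$, and $x(E)=14=M$.

Every inner edge is crossed at least twice, so the dominance cuts hold. The odd-cycle cuts hold because $(2k+1)/3\le k$. Four pairwise crossing edges would use all eight points. But an edge at $o$ is crossed by only three edges, and two of them share an end. So the clique cuts hold.

For a full cut with $o\in I$, we have $x(D(V))=h(h-1)/6\le h=m(V)$. For any other full cut, $I=\emptyset$ and $h\le5$, so $x(D(V))=h(h-3)/6\le h-3$.

Finally, $V=S\setminus\{o\}$ gives $x(D(V))=14/3>4=m(V)$. ∎

Adding (6) to the triangle LP therefore gives a strictly stronger relaxation of polynomial size.

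## 5 Geometric aspects of the lifted cuts

For $F\subseteq E$, let $P_{\rm ind}(F)\subset\mathbb R^F$ be the polytope of independent subsets of $F$. Its polar is

$$P_{\rm ind}(F)^\circ=\{\alpha\in\mathbb R^F:\alpha\cdot x\le1\text{ for all }x\in P_{\rm ind}(F)\}.$$

The facets of $P_{\rm ind}(F)$ other than $x_e\ge0$ are called *nontrivial*. They are the inequalities $\alpha\cdot x\le1$ with $\alpha$ a vertex of the polar.

Let $V$ be the vertex set of a convex polygon $Q$ with $h\ge4$. Suppose that $Q$ is *empty*, that is, no point of $S$ is in its interior. Let $\mathcal F_V$ be the face of $P_{\rm ind}$ on which $x(D(V))=h-3$. For an unordered pair of non-adjacent sides $s,t$, let $E_{st}$ be the set of edges crossing both. These *classes* are disjoint.

Simultaneous liftings correspond to vertices of an auxiliary polyhedron, as shown by Zemel [16]. Here that polyhedron turns out to be a product, much as in Chvátal's substitution theorem [2].

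**Theorem 7.** *Let $V$ be the vertex set of an empty convex $h$-gon, $h\ge4$. For each nonempty class $E_{st}$, choose a nontrivial facet $\alpha_{st}\cdot x\le1$ of $P_{\rm ind}(E_{st})$. Then*

$$\text{Lifted cut}:\quad x(D(V))+\sum_{\{s,t\}}\alpha_{st}\cdot x\le h-3$$

*defines a facet of $P_{\rm ind}$ containing $\mathcal F_V$. Every nontrivial facet containing $\mathcal F_V$ arises from exactly one such choice.*

*Proof.* We first show that if an independent set has $d$ edges in $D(V)$ and meets $c$ classes, then

$$d+c\le h-3. \tag{7}$$

Take a convex $2h$-gon whose vertices represent, alternately, the vertices and the sides of $Q$. Represent the $d$ diagonals and the $c$ classes by chords of it. These chords are distinct. They do not cross, since interleaving ends would force a crossing inside $Q$. Each chord has an even number, at least four, of boundary edges on either side.

The chords form $d+c+1$ cells. If a cell has $i$ chords and $l$ boundary edges, then $l$ is even. Moreover, $l=2h$ if $i=0$, $l\ge4$ if $i=1$, and $l\ge2$ if $i=2$. Thus $i+l/2\ge3$ for every cell. Summing gives $2(d+c)+h\ge3(d+c+1)$, which is (7).

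Let $A$ be the set of $\alpha\in\mathbb R^E$ such that $\alpha\cdot x\le h-3$ is valid and is tight on $\mathcal F_V$. Up to scaling, $A$ is a face of the polar of $P_{\rm ind}$. Its vertices give exactly the nontrivial facets containing $\mathcal F_V$. We claim that $\alpha\in A$ if and only if

1. $\alpha=1$ on $D(V)$;
2. $\alpha=0$ on the edges outside $D(V)$ and outside all classes;
3. the restriction of $\alpha$ to each class $E_{st}$ lies in $P_{\rm ind}(E_{st})^\circ$.

Under these conditions an independent set has weight at most $d+c$, so (7) gives validity. It also gives tightness, because $d=h-3$ forces $c=0$.

Conversely, let $\alpha\in A$. Any two crossing diagonals of $Q$ are exchanged by a flip between two triangulations of $Q$, so they have equal coefficients. The crossing graph of the diagonals is connected: each diagonal crosses one that cuts off a single vertex, and consecutive diagonals of that kind cross. This proves condition 1.

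An edge $e$ as in condition 2 has no end inside $Q$. So it misses the interior of $Q$, or crosses two adjacent sides, or runs from a vertex across a side. In each case some triangulation of $Q$ does not cross $e$. Its diagonals give a point of $\mathcal F_V$ both with and without $e$, so $\alpha_e=0$.

Finally, triangulate $Q$ outside the quadrilateral spanned by $s$ and $t$. This uses $h-4$ diagonals, none of which crosses an edge of $E_{st}$. Adding them to any independent subset of $E_{st}$ proves condition 3.

Hence $A$ is the product of the polars $P_{\rm ind}(E_{st})^\circ$, and its vertices are the tuples of their vertices. ∎

**Corollary 8.** *Let $S$ be in convex position.*

*(a) For $V\subseteq S$ with $h=|V|\ge4$, the nontrivial facets containing $\mathcal F_V$ are exactly*

$$x(D(V))+\sum_{\{s,t\}}x(K_{st})\le h-3,$$

*where each $K_{st}$ is a maximal set of pairwise crossing edges in $E_{st}$. In particular, the unlifted cut is a facet if and only if $V$ contains $h-1$ consecutive points of $S$.*

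*(b) The polytope $P_{\rm ind}$ has $2^{\Theta(n^2)}$ facets, and $2^{\Omega(n^2)}$ of them are liftings of a single convex polygon cut.*

*Proof.* (a) Let $S_s$ be the set of points beyond the side $s$, numbered counterclockwise. Then $E_{st}$ consists of all edges between $S_s$ and $S_t$. Two of them, $(i,j)$ and $(i',j')$, cross if and only if $(i-i')(j-j')>0$. The crossing graph is thus a comparability graph, and so it is perfect. For a perfect graph, the nontrivial facets of the independent set polytope are its maximal clique inequalities [2]. Theorem 7 now gives the list.

The unlifted cut is on the list exactly when all classes are empty. This means that all points of $S\setminus V$ lie beyond at most two sides, which are adjacent. That is the stated condition.

(b) For $n\ge12$, take $h=\lfloor n/3\rfloor$ and choose $V$ with $|S_s|\ge2$ for every side. In each class, the edges $(1,1)$, $(1,2)$ and $(2,1)$ do not cross one another, so there are at least three maximal cliques. This gives at least $3^{h(h-3)/2}$ facets.

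For the upper bound we count faces of a sparse cone, as Graham, Yao and Yao [5] did for the metric cone. Number the points $1,\dots,n$ cyclically. Take $N=n(n-1)$ variables $w_{ij},z_{ij}$ for $i<j$, and let $C$ be the cone

$$z_{i,i+1}\ge\max(0,w_{i,i+1}),\qquad z_{ij}\ge z_{il}+z_{lj}+\max(0,w_{ij})\quad(i<l<j).$$

Each condition stands for two linear inequalities. These express the usual dynamic program [8], so the least feasible $z_{1n}$ is the maximum $w$-weight of an independent set. The projection of $C$ to $(w,z_{1n})$ is therefore the cone of valid inequalities. Distinct facets of $P_{\rm ind}$ give distinct extreme rays of this cone, and their preimages are distinct faces of $C$.

For a face of $C$, add up a maximal linearly independent set of the constraints tight on it. The face is exactly the part of $C$ where this sum is tight. The sum has an integer coefficient vector of $\ell_1$-norm at most $4N$. There are at most $2^N\binom{5N}{N}\le2^{6N}$ such vectors. ∎

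Part (a) also corrects Corollary 3 of [9], which admits only $h$ consecutive points. In a hexagon, the set $V=\{1,3,4,5\}$ gives $x_{14}+x_{35}\le1$. This is a maximal clique inequality, and hence a facet.

## 6 Conclusion

Convex polygon cuts are hard to separate on their own, but they lie in a larger valid family with a polynomial-size description. For empty polygons, lifting them splits into independent problems, one for each pair of non-adjacent sides.

The system (6) is too large for direct use in a branch-and-cut code, and lowering its exponent is a natural next step. We also leave open the lifting problem for polygons with inner points, and whether signed cuts reduce the worst-case integrality gap of the triangle LP for Euclidean lengths.
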